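# Limits of Influence Ranking in the Monotone Single Index Multi-variate Autoregressive Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Raskutti (2021) estimate the columns of the network matrix in the monotone single index multi-variate autoregressive model (SIMAM), and then rank nodes by row sums. We ask how much accuracy a row gains by pooling many columns. Consider a node with $N$ followers, observed for $T$ time points. In a linear autoregression, its average influence can be estimated at rate $(NT)^{-1/2}$. In the monotone SIMAM with bounded in-degree, known parent sets and no feedback, we prove that the minimax rate is $\epsilon+(T\log N)^{-1/2}$, where $\epsilon$ is the slack in the identifiability condition. This holds for all $N\ge2$ under Gaussian noise, and for $N$ up to any power of $T$ under martingale noise of unknown law. For in-degree $s$ we prove the lower bound $\sqrt{s/(T\log(sN))}$. Up to a logarithmic factor, one averaged edge weight is therefore as hard to estimate as a whole column. Below this scale, even the sign of the influence cannot be determined.

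## 1 Introduction

Networks fitted to multi-variate time series are usually too large to read edge by edge. A common summary gives each node the sum of its outgoing weights and lists the nodes with the largest totals.

The monotone SIMAM of Gao and Raskutti (2021) gives each of $M$ nodes its own unknown link, assumed only to be monotone and Lipschitz. Their main theorem states an error of order $T^{-1/3}\sqrt{s\log(TM)}$ for each column of the network matrix, apart from an identifiability term. Their MemeTracker study then ranks 197 media sites by the row sums of the fitted matrix.

A column bound allows the $N$ errors in a row to point in the same direction. One would expect a better estimator to make them cancel, gaining a factor $\sqrt N$. For an influential node, this would be a large improvement.

We show that the possible gain is only $\sqrt{\log N}$, and we construct an estimator that attains it. An accuracy of $T^{-1/2-\kappa}$ takes about $T^{2\kappa}$ followers in a linear model. Here it takes $\exp(cT^{2\kappa})$.

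### 1.1 Related works

For independent data, Balabdaoui, Durot and Jankowski (2019) and Dai et al. (2021) prove cube-root rates for a single index. Balabdaoui, Groeneboom and Hendrickx (2019) obtain the parametric rate in fixed dimension under smoothness conditions. Eftekhari, Banerjee and Ritov (2021) obtain it for one coordinate in high dimension under elliptically symmetric designs, and leave other designs open. These papers concern one response. We know of no earlier rate for row sums in the SIMAM beyond the one implied by column bounds.

Averaging noisy unit-level parameters leads to the incidental parameter problem of Neyman and Scott (1948). In smooth panel models, the bias has order $1/T$ and can be corrected (Hahn and Newey, 2004). In some models it can be made exponentially small (Beyhum et al., 2026). The bias found here has order nearly $T^{-1/2}$ and cannot be corrected.

The closest results concern non-smooth functionals of Gaussian means, where logarithmic gains are typical (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Polyanskiy and Wu (2019) characterize such risks by a modulus that must be evaluated model by model. Our target is linear in the network, and the non-smoothness enters through the link. We use the two-prior method of this literature, with priors based on the smoothing property of discrete Gaussians (Micciancio and Regev, 2007).

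Our estimator borrows four ideas:

- the multiscale testing scheme of Le Cam and Birgé (Birgé, 1983);
- a variant of the isotonic inequality of Kalai and Sastry (2009) and Dai et al. (2021, Lemma 6);
- the schedule of repetitions used in robust phase estimation (Kimmel, Low and Yoder, 2015);
- bias removal by complex noise, due to Stefanski (1989) in the Gaussian case.

### 1.2 Contributions

- We determine the minimax rate for the average influence at bounded in-degree, with no logarithmic gap (Theorem 1).
- We prove a lower bound for every in-degree, with absolute constants (Theorem 2). For $N=1$, it rules out root-$T$ estimation of a single edge weight whenever $s\to\infty$, however slowly.
- We exhibit the obstruction in a stationary, 1-dependent network of binary followers, driven by two i.i.d. sources of fixed law (Theorem 3).
- We attain the logarithmic gain without knowing the links or the noise laws, and without smoothness of the design (Theorem 4).

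## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm. For $x,y\in\mathbb R^T$, let $\langle x,y\rangle_T=x^\top y/T$ and $\|x\|_T=\langle x,x\rangle_T^{1/2}$. Scalar functions act on vectors entrywise, and $\odot$ is the entrywise product. The vector $x_{-1}$ is $x$ without its first entry. The $N(0,\sigma^2)$ density is $\varphi_\sigma$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change from line to line.

### 2.2 Isotonic regression

Given a matrix $\mathbf X$ with $T$ rows and a vector $v$, let $\mathrm{iso}_v$ be the projection onto the closed convex cone $\{g(\mathbf Xv): g\text{ non-decreasing}\}$. We use three standard facts (Robertson, Wright and Dykstra, 1988). The map $\mathrm{iso}_v$ is 1-Lipschitz in the supremum norm, and $\bar y=\mathrm{iso}_v(y)$ satisfies

$$
\langle y-\bar y,\,g(\mathbf Xv)\rangle_T\le0\quad\text{for non-decreasing }g,\qquad
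\langle y-\bar y,\,\phi(\bar y)\rangle_T=0\quad\text{for every }\phi. \tag{1}
$$

## 3 Model and Algorithm

### 3.1 Influence in the monotone SIMAM

The model is

$$
X_{t,j}=f_j^*(X_{t-1}^\top u_j^*)+Z_{t,j},\qquad t\in[T],\ j\in[M],
$$

with network matrix $A^*=(u_1^*,\dots,u_M^*)$. Fix a set $J$ of $N$ nodes, called the followers of node 1. The target is the average influence

$$
I=\frac1N\sum_{j\in J}A^*_{1j}.
$$

If $J$ contains every child of node 1, then $NI$ is the row sum used for ranking.

Each follower has a known set of at most $s$ parents, which contains node 1 and the support of $u_j^*$. Let $\mathbf X_j$ hold their values at times $0,\dots,T-1$, and restrict $u_j^*$ to these coordinates. The follower's values at times $1,\dots,T$ form the vector

$$
Y_j=\mu_j+Z_j,\qquad \mu_j=f_j^*(\mathbf X_ju_j^*).
$$

### 3.2 Connection with linear autoregressive models

Suppose the links are the identity and the designs are exogenous and well conditioned. Least squares then estimates each $A^*_{1j}$ without bias, with variance $O(1/T)$. The errors of different followers are uncorrelated, so $I$ is estimated at rate $(NT)^{-1/2}$, with no dependence on $s$. This is the benchmark for our lower bounds.

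### 3.3 A multiscale search and its debiased simulation

Fix a follower and drop the index $j$ and the stars. With the constants of Section 4.1, put

$$
c_0=\frac{\alpha}{512L},\qquad
\rho=\min\Big\{1,\frac{\sqrt\alpha}{8L\sqrt\beta},\frac{c_0}{L\beta}\Big\},\qquad r_k=2^{1-k}.
$$

Let $\mathcal N_k$ be a maximal $\rho r_k$-separated subset of the unit sphere. For $v,w\in\mathcal N_k$ with $|v-w|\le4r_k$, define

$$
a_{v,w}=\frac{\mathbf Xw-\mathrm{iso}_v(\mathbf Xw)}{4r_k},\qquad D_{v,w}=\langle a_{v,w},\mu\rangle_T .
$$

A large $D_{v,w}$ is evidence against $v$. Isotonic regression is applied only to the design, so $D_{v,w}$ is linear in $\mu$.

**Algorithm 1.** Start from a fixed unit vector $v_0$. For $k=0,\dots,K-1$:

1. Let $\mathcal C_k=\{v\in\mathcal N_k:|v-v_k|\le2r_k\}$.
2. Obtain an estimate $\hat D_{v,w}$ for all $v,w\in\mathcal C_k$.
3. Let $v_{k+1}$ minimize $\max_{w\in\mathcal C_k}\hat D_{v,w}$ over $v\in\mathcal C_k$, breaking ties by a fixed rule.

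The *direct version* takes $\hat D_{v,w}=\langle a_{v,w},Y\rangle_T$.

The *coin version* is a thought experiment. Let

$$
p(x)=\tfrac12+\tfrac14\sin x,\qquad q=\frac{a_{v,w}}{3L\beta r_kT}.
$$

For each pair, toss $m(K-k)$ coins with head probability $p(q^\top\mu)$, where $m$ is a large integer constant. Choose $\hat x\in[-1,1]$ so that $p(\hat x)$ is closest to the frequency of heads, and set $\hat D_{v,w}=3L\beta r_k\hat x$.

This version is a finite decision tree. Since $1-p(x)=p(-x)$, it reaches a leaf $\omega$ with probability $P_\omega(\mu)$, where

$$
P_\omega(y)=\prod_l p(q_{\omega,l}^\top y)
$$

for known vectors $q_{\omega,l}$. These are entire functions, and $\sum_\omega P_\omega\equiv1$ on $\mathbb C^T$. Let $\psi_\omega$ be the entry of $v_K$ belonging to node 1 at leaf $\omega$, and put

$$
\Psi(y)=\sum_\omega\psi_\omega P_\omega(y).
$$

We cannot toss these coins, but we can estimate their expected output $\Psi(\mu)$. Partition the design space into cubes of side $h=T^{-1/(s+2)}$. Let $\hat\mu_t$ be the average response in the cube that contains row $t$. Independently of the data, let $\xi_t=2e^{\mathrm i\phi_t}$, where the angles $\phi_t$ are independent with density $(1+\cos\phi)/(2\pi)$. Our estimator is

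$$
\hat I=\frac1N\sum_{j\in J}\operatorname{Re}\,\mathbb E_\xi\,\Psi_j\big(\hat\mu_j+\xi\odot(Y_j-\hat\mu_j)\big). \tag{2}
$$

The *Gaussian variant* replaces each summand by $\operatorname{Re}\mathbb E_{Z'}\Psi_j(Y_j+\mathrm iZ')$, where $Z'$ is an independent standard normal vector. These estimators use the constants of the model. They establish the rate, and we make no claim about running time.

## 4 Main results

### 4.1 Assumptions

The first four assumptions are those of Gao and Raskutti, imposed on each follower and restricted to its parents. The noise scale is normalized to one.

**(A1) Links.** The function $f_j^*$ is non-decreasing and $L$-Lipschitz, and $|u_j^*|=1$.

**(A2) Identifiability.** For every unit vector $v$ and non-decreasing $g$,
$$
\|g(\mathbf X_jv)-\mu_j\|_T^2\ge\alpha|v-u_j^*|^2-\epsilon^2 .
$$

**(A3) Noise.** The noise is adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, the variables $Z_{t,j}$, $j\in J$, are independent and centered, and $\mathbb E[e^{\lambda Z_{t,j}}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$ for all real $\lambda$.

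**(A4) Boundedness.** The entries of $\mathbf X_j$ lie in $[-M_x,M_x]$, and $\|\mathbf X_jv\|_T^2\le\beta|v|^2$ for all $v$.

**(A5) No feedback.** The matrices $\mathbf X_j$ are $\mathcal F_0$-measurable.

Assumption (A5) describes followers whose noise does not act back on the parents. It lets us condition on the designs. Conversely, every deterministic design occurs in a SIMAM: feed each parent through a noiseless chain of identity links whose initial state lists the desired values.

Throughout, we fix $L\ge2$, $M_x\ge3$, $\beta\ge18$ and $0<\alpha\le\alpha_0$, where $\alpha_0$ is a small absolute constant. Only the lower bounds use these numerical restrictions. Define

$$
\mathcal R(T,N,s,\epsilon)=\inf_{\hat I}\ \sup\ \mathbb E|\hat I-I|,
$$

where the supremum is over all models satisfying (A1)–(A5).

### 4.2 Minimax rates

**Theorem 1.** *Fix $s\ge2$ and $a\ge1$. If $C/T\le\epsilon\le c$ and $2\le N\le T^a$, then*
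$$
\mathcal R(T,N,s,\epsilon)\asymp\epsilon+\frac1{\sqrt{T\log N}} .
$$
*The constants depend only on $s,a,L,M_x,\alpha,\beta$. If the noise is restricted to be i.i.d. $N(0,1)$, the same rate holds for every $N\ge2$.*

The main lower bound holds for every in-degree and already applies to the sign of $I$.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $s\ge2$, $N\ge1$, $T\ge Cs\log(sN)$ and $\epsilon\ge Cs/T$. For every estimator $\hat I$, some model satisfying (A1)–(A5) with i.i.d. $N(0,1)$ noise has*
$$
|I|\ge c\sqrt{\frac{s}{T\log(sN)}}\qquad\text{and}\qquad \mathbb P(\hat I\cdot I\le0)\ge\frac13 .
$$

**Remark.** A node with no children has row sum zero. Thus any ranking method can misorder node 1 and such a node with probability at least $1/3$, although their row sums differ by at least $cN\sqrt{s/(T\log(sN))}$. The bound remains valid if the class is enlarged to allow feedback or unknown parents.

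Gao and Raskutti require identifiability against all sparse vectors in $\mathbb R^M$, including those that involve other followers. The next example meets that requirement at every follower.

**Theorem 3.** *There is a closed set $S^*\subset[0,1]$ of measure at least $0.96$ with the following property. Fix $s\ge2$ and let $T\ge C\log(2N)$. Consider stationary networks with $N$ binary followers and two independent i.i.d. sources. Node 1 is uniform on $\{\pm1\}$, node 2 is uniform on $S^*$, and these are the only parents of the followers.*

*For every estimator $\hat I$, there is such a network satisfying (A1) and (A3) for which*
$$
|I|\ge\frac{c}{\sqrt{T\log(2N)}\,\log^4T}\qquad\text{and}\qquad\mathbb P(\hat I\cdot I\le0)\ge\frac13 .
$$
*With probability at least $1-e^{-cT}$, all its followers satisfy the inequality in (A2) for the full data matrix and all $s$-sparse unit vectors in $\mathbb R^{N+2}$, with $\alpha=c$ and $\epsilon=C/T$. The constants depend only on $s$. If $S^*$ may depend on $T$ and $N$, the factor $\log^4T$ can be removed.*

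The two sources have constant links, so their own columns are unidentifiable. They do not enter $I$.

**Theorem 4.** *Assume (A1)–(A5).*

*(a) We have $\mathcal R\le C(\epsilon+\sqrt{s/T})$, where $C$ depends only on $L,\alpha,\beta$.*

*(b) For $N,T\ge2$ and suitable $K$ and $m$, the estimator (2) satisfies*
$$
\mathbb E|\hat I-I|\le C\Big(\epsilon+\frac1{\sqrt{T\log\min(N,T)}}\Big),
$$
*where $C$ also depends on $s$ and $M_x$. Under i.i.d. $N(0,1)$ noise, the Gaussian variant satisfies this bound with $N$ in place of $\min(N,T)$.*

**Remark.** Part (a) is a benchmark obtained by estimating whole columns. Theorem 2 shows that its term $\sqrt{s/T}$ can be improved by at most a factor of order $\sqrt{\log(sN)}$. For fixed $s$, part (b) attains this improvement. We do not close this logarithmic gap when $s$ grows.

## 5 Proof Overview

For the lower bound, we add a small sawtooth to a linear link and keep the design away from its steep parts. Two lattices of networks then generate means in the same affine subspace, with influences offset by a fixed amount. Noise hides which lattice was used.

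For the upper bound, the bias of (2) is controlled by the accuracy of the coin search. Its variance is controlled by the total frequency of the sines along a path of the tree. The lemmas below are proved in the appendix.

### 5.1 The hard instances

Let $d$ be a power of two. All followers share a design with rows $(W_t,V_t)\in\mathbb R\times\mathbb R^d$, and node 1 is the first coordinate of $V$. For an increasing function $F$, consider the means

$$
\mu_t=F(W_t+V_t^\top\theta). \tag{3}
$$

They correspond to $u=(1,\theta)/\sqrt{1+|\theta|^2}$ and $f(x)=F(x\sqrt{1+|\theta|^2})$.

Let $H$ be a $d\times d$ Hadamard matrix whose first column is all ones, and let $H_1,\dots,H_d$ be its rows. If $d\ge2$, also choose $C_0d$ *auxiliary* vectors $z\in\{0\}\times\{\pm1\}^{d-1}$ such that, for every $x\in\mathbb R^d$,

$$
\text{the average of }(z^\top x)^2\text{ is at most }4|x|^2,\quad\text{and at least a tenth satisfy }|z^\top x|\ge|x_{-1}|/2. \tag{4}
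$$

Independent random signs achieve this when $C_0$ is a large absolute constant. Their matrix has norm at most $\sqrt{C_0d}+C\sqrt d$ with probability at least $0.9$. By the Paley–Zygmund inequality, each event in the second part of (4) has probability at least $3/16$. These events have VC dimension $O(d)$, so the expected uniform deviation of their frequencies is $O(C_0^{-1/2})$. See Vershynin (2018, Theorems 4.6.1 and 8.3.23).

Let $\mathcal Z$ list the rows of $H$ and the auxiliary vectors. Call $\theta$ *admissible* if $|z^\top\theta|\le1/20$ for all $z\in\mathcal Z$. Since $|H\theta|^2=d|\theta|^2$, this implies $|\theta|\le1/20$.

For an integer $n\ge20$, divide $[0,1)$ and $[2,3)$ into cells of length $1/n$. A *block* with label $z$ is a set of rows with $V_t=z$ whose values $W_t$ meet at least $0.9n$ cells of one interval. That interval is $[0,1)$ for the labels $\pm H_k$, and $[2,3)$ for the auxiliary vectors and their negatives.

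**Lemma 5.** *Suppose the design contains $2|\mathcal Z|$ disjoint blocks, with labels $z$ and $-z$ for $z\in\mathcal Z$, and that $T/400\le n|\mathcal Z|\le T$. Let $F$ have slope at least $\kappa\in(0,1]$ on $[-1,4]$. Then, for every admissible $\theta$, the means (3) satisfy (A2) with $\alpha=c\kappa^2$ and $\epsilon=1/n$.*

Next we define the link. Put $\delta=\frac12\sqrt{d/T}$, and let $\ell$ be the largest power of two with

$$
\ell\le\delta/\sqrt{\log(100dN)} .
$$

For $0<\gamma\le1/40$, let $g_0$ be the continuous function with $g_0(0)=0$ that has slope $\frac12-\gamma$ on $\ell\mathbb Z+[-\gamma\ell,\gamma\ell]$ and slope $-\gamma$ elsewhere. It is $\ell$-periodic. Set

$$
G(x)=x+g_0(x)\mathbf 1\{x\le3/2\},\qquad
S(\ell,\gamma)=\{w\in[0,1]:\operatorname{dist}(w,\ell\mathbb Z)\ge2\gamma\ell\}.
$$

When $T\ge d$ we have $3/2\in\ell\mathbb Z$, so $G$ is continuous with slopes in $[1/2,3/2]$. The set $S(\ell,\gamma)$ has measure $1-4\gamma$.

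**Lemma 6.** *Suppose $T\ge Cd\log(2dN)$ and $\delta^3\le c\gamma^2\ell$. Consider a design, with any number of rows, such that $\sum_t(V_t^\top x)^2\le4T|x|^2$ for all $x$. Suppose each row has one of three forms:*

- *$V_t=\pm H_k$ and $W_t\in S(\ell,\gamma)$;*
- *$\pm V_t$ is auxiliary and $W_t\in[2,3]$;*
- *$(W_t,V_t)=0$.*

*The design may be random, with a law free of the parameters. Give follower $j$ the means (3) with $F=G$ and parameter $\theta_j$, plus independent $N(0,1)$ noise. Then, for every estimator, there are admissible $\theta_j$ such that $|I|\ge c\gamma^2\ell$ and $\mathbb P(\hat I\cdot I\le0)\ge1/3$.*

**Proof of Theorem 2.** Let $d$ be the largest power of two not exceeding $s-1$. Take $\gamma=1/40$ and $n=\lfloor T/(2|\mathcal Z|)\rfloor$.

For each label $\pm H_k$, use one point of $S(\ell,\gamma)$ from every cell that meets this set. There are at least $0.9n$ such cells. For each auxiliary vector and its negative, use all cell midpoints of $[2,3)$. Set the remaining rows to zero.

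By (4),
$$
\sum_t(V_t^\top x)^2\le8n|\mathcal Z|\,|x|^2\le4T|x|^2 .
$$
Hence (A4) holds with $M_x=3$ and $\beta=18$. For admissible parameters, (A1) holds with $L=2$, and Lemma 5 gives (A2) with slack $1/n\le Cs/T$. The condition on $T$ gives $\delta^3\le c\gamma^2\ell$. Lemma 6 now applies, and $\ell\asymp\sqrt{s/(T\log(sN))}$. ∎

### 5.2 Accuracy of the search and of its simulation

Write $\psi^*=A^*_{1j}$ for the follower under consideration.

**Lemma 7.** *Suppose $r_K\ge8\epsilon/\sqrt\alpha$.*

*(a) If $r_K\ge C\sqrt{s/T}$, where $C=C(L,\alpha,\beta)$, the direct version satisfies $\mathbb E|v_K-u|\le6r_K$.*

*(b) There are constants $m,C_1$, depending only on $s,L,M_x,\alpha,\beta$, such that the coin version satisfies*
$$
\sum_\omega|\psi_\omega-\psi^*|P_\omega(\mu)\le6r_K,\qquad
\max_\omega\sum_l\|q_{\omega,l}\|_\infty\le\frac{\Omega}{\sqrt T},\qquad\text{where }\Omega=\frac{C_1}{r_K\sqrt T}. \tag{5}
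$$

**Lemma 8.** *If (5) holds for every follower and $\Omega h\le c$, then the estimator (2) satisfies*
$$
\mathbb E|\hat I-I|\le6r_K+Cr_Ke^{8\Omega^2}\big(N^{-1/2}+\Omega h\big).
$$
*Under i.i.d. $N(0,1)$ noise, the Gaussian variant needs neither the condition on $\Omega h$ nor the term $\Omega h$.*

**Proof of Theorem 4.** In each part, take the largest $K$ for which $r_K$ is at least a large constant times the claimed rate. If there is none, the estimator $\hat I=0$ suffices, because $|I|\le1$.

For (a), average the entries for node 1 returned by the direct version, and apply Lemma 7(a).

For (b), our choice gives $\Omega^2\le c'\log\min(N,T)$, with $c'$ as small as we wish. Since $h=T^{-1/(s+2)}$, we get $\Omega h\le c$ and $e^{8\Omega^2}(N^{-1/2}+\Omega h)\le C$. Lemma 8 bounds the risk by $Cr_K$. The Gaussian variant only needs $\Omega^2\le(\log N)/16$. ∎

### 5.3 Matching the bounds

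**Proof of Theorem 1.** The upper bound is Theorem 4(b).

If $T\ge C\log(2N)$, Theorem 2 with two parents gives the lower bound $c(T\log N)^{-1/2}$. Otherwise this term is $O(1/T)$ and is dominated by $\epsilon$. It remains to prove $\mathcal R\ge c\epsilon$.

Take $d=1$ and $n=\lceil1/\epsilon\rceil$, so that $20\le n\le T/2$. Repeat the $2n$ rows $((k-\frac12)/n,\pm1)$, $k\in[n]$, as often as possible, and set the remaining rows to zero. Consider two models with Gaussian noise:

- All $\theta_j=1/(4n)$, and $F$ is the identity.
- All $\theta_j=1/(5n)$, and $F$ linearly interpolates the values $F(w\pm\frac1{5n})=w\pm\frac1{4n}$ for $w\in(\mathbb Z+\frac12)/n$.

The second $F$ has slopes $5/4$ and $5/6$, and $F(0)=0$. Lemma 5 applies to each repetition, and the repetitions cover at least half of the rows. Hence both models satisfy (A1)–(A5). They have identical means, and their influences differ by at least $c/n$. ∎

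## 6 Conclusion

In the monotone SIMAM, the worst-case errors in a row of the network cannot be made to cancel as they do in a linear model. At bounded in-degree, $N$ followers are worth a factor $\log N$ in the length of the series. At any in-degree, the average influence is nearly as hard to estimate as a column.

The examples combine a link that is rough near the noise scale with small gaps in the distribution of one parent. A substantially better guarantee for influence rankings needs an assumption that excludes this combination. The exact logarithmic factor for growing $s$ is left open. Our upper bounds do not cover feedback or unknown parent sets.

## 7 Appendix

### 7.1 Proof of Lemma 5

Call a pair of rows $(t,t')$ a *$y$-inversion* for $v$ if $\mu_t-\mu_{t'}\ge y\ge0$ and $(\mathbf Xv)_t\le(\mathbf Xv)_{t'}$. For any non-decreasing $g$, the squares of the two corresponding entries of $g(\mathbf Xv)-\mu$ sum to at least $y^2/2$.

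In each block, select one row from every cell that the block meets. Take two blocks over the same interval, possibly equal, and a number $|x|\le1/5$. Pair the selected row in cell $k+\lfloor nx\rfloor$ of the first block with that in cell $k$ of the second, whenever both exist. This gives a list of at least $n-(n/5+1)-0.2n\ge n/2$ pairs satisfying

$$
|W_t-W_{t'}-x|\le2/n. \tag{6}
$$

Each row occurs in at most two pairs. The pairs are disjoint if the blocks differ.

Let $v=(v_0,v')$ be a unit vector.

*Case $v_0\le0$.* Use (6) inside each block with $x=1/5$. Every pair is a $\kappa/10$-inversion. Hence $\|g(\mathbf Xv)-\mu\|_T^2\ge c\kappa^2$, which suffices because $|v-u|\le2$.

*Case $v_0>0$.* Put $\Delta=v'/v_0-\theta$. For $z\in\mathcal Z$, exchange $z$ and $-z$ if necessary so that $z^\top\Delta\le0$, and let $y_z=\min(|z^\top\Delta|,1/10)$. Use (6) for the blocks $z$ and $-z$ with $x=y_z-2z^\top\theta$.

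For each pair, the difference of the arguments of $F$ is within $2/n$ of $y_z$, while
$$
(\mathbf Xv)_t-(\mathbf Xv)_{t'}\le v_0\big(y_z+2/n+2z^\top\Delta\big)\le v_0(2/n-y_z).
$$
If $y_z\ge4/n$, every pair is therefore a $\kappa y_z/2$-inversion. Summing over $z$ gives
$$
\|g(\mathbf Xv)-\mu\|_T^2\ge\frac{n\kappa^2}{16T}\sum_{z\in\mathcal Z}\Big(y_z^2-\frac{16}{n^2}\Big)\ge\frac{n\kappa^2}{16T}\sum_{z\in\mathcal Z}y_z^2-\frac1{n^2}.
$$

A fixed fraction of the labels satisfy $|z^\top\Delta|\ge|\Delta|/8$. If $|\Delta_{-1}|\ge|\Delta|/4$, this follows from (4). Otherwise $|\Delta_1|\ge3|\Delta|/4$ and
$$
\frac1d\sum_k(H_k^\top\Delta-\Delta_1)^2=|\Delta_{-1}|^2\le|\Delta|^2/16.
$$
By Markov's inequality, at least $3d/4$ rows of $H$ then satisfy $|H_k^\top\Delta|\ge|\Delta|/4$.

Thus $\sum_zy_z^2\ge c|\mathcal Z|\min(|\Delta|,2)^2$. Finally, $v$ and $u$ are the projections of $(1,\theta+\Delta)$ and $(1,\theta)$ onto the unit ball, so $|v-u|\le\min(|\Delta|,2)$. ∎

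### 7.2 Proof of Lemma 6

Put $b=\gamma^2\ell$. The priors below do not depend on the design. For a random design, the total variation bounds hold conditionally, and hence also jointly.

*Step 1: a common affine model.* For $\zeta\in\{\pm1\}$, let $\Lambda_\zeta=\ell\mathbb Z+\zeta(\gamma\ell-b)$. Given $\tau\in\Lambda_\zeta^d$, define
$$
\theta=\zeta be_1+H^\top\tau/d .
$$
Then $H_k^\top\theta=\tau_k+\zeta b\in\ell\mathbb Z+\zeta\gamma\ell$.

Suppose $\theta$ is admissible and $w\in S(\ell,\gamma)$. The function $g_0$ is periodic and has slope $-\gamma$ on $[w-\gamma\ell,w+\gamma\ell]$. Therefore
$$
G(w\pm H_k^\top\theta)=G(w)\pm H_k^\top\theta\mp\zeta\gamma^2\ell=G(w)\pm\tau_k .
$$
On auxiliary rows, $G$ acts as the identity and $V_t^\top e_1=0$. Hence every row satisfies

$$
\mu_t=G(W_t)+V_t^\top H^\top\tau/d. \tag{7}
$$

Write this as $\mu=\mu^0+B\tau$. Neither $\mu^0$ nor $B$ depends on $\zeta$, and $|Be_k|^2\le4T/d=\delta^{-2}$.

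*Step 2: two priors.* Let $\pi_\zeta$ be the law on $\Lambda_\zeta$ with weights proportional to $\varphi_\delta$. Put $\eta=e^{-\delta^2/\ell^2}\le1/(100dN)$. For every real $y$ and $\sigma\ge\delta/\sqrt2$, Poisson summation gives
$$
\Big|\ell\sum_{x\in\Lambda_\zeta}\varphi_\sigma(x-y)-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2k^2\sigma^2/\ell^2}\le\eta .
$$
Combine this with the identities
$$
\varphi_\delta(x)\varphi_\delta(y-x)=\varphi_{\sqrt2\delta}(y)\,\varphi_{\delta/\sqrt2}(x-y/2),\qquad
e^{\lambda x}\varphi_\delta(x)=e^{\lambda^2\delta^2/2}\varphi_\delta(x-\lambda\delta^2).
$$
The first shows that the density of $\pi_\zeta*N(0,\delta^2)$ is within a factor $1\pm3\eta$ of $\varphi_{\sqrt2\delta}$. The two convolutions are therefore within $3\eta$ in total variation. The second shows that

$$
\int e^{\lambda x}\,d\pi_\zeta(x)\le(1+3\eta)e^{\lambda^2\delta^2/2}. \tag{8}
$$

Draw all $\tau_{jk}$ independently from $\pi_\zeta$. Let $\mathbb Q_\zeta$ be the resulting law of the data in the affine model $Y_j=\mu^0+B\tau_j+Z_j$, which is defined for every $\tau$.

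Since $\delta|Be_k|\le1$, the vector $Z_j$ is distributed as $Be_k$ times an $N(0,\delta^2)$ variable, plus an independent Gaussian vector. Changing the prior of one $\tau_{jk}$ therefore changes the law of the data by at most $3\eta$. Changing all $dN$ priors in turn gives $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le0.03$.

*Step 3: typical parameters.* By (8), any linear form in the $\tau_{jk}$ with coefficient vector $x$ satisfies
$$
\mathbb P(|x^\top\tau|>y)\le4\exp\big(-y^2/(2\delta^2|x|^2)\big).
$$
For $z\in\mathcal Z$ we have $|z^\top\theta_j|\le b+|(Hz/d)^\top\tau_j|$, where $|Hz/d|\le1$ and $b\le1/40$. Some $\theta_j$ is thus inadmissible with probability at most $4N|\mathcal Z|e^{-cT/d}\le0.01$.

Next,
$$
I=\frac1N\sum_j\frac{\theta_{j1}}{\sqrt{1+|\theta_j|^2}},\qquad
\theta_{j1}=\zeta b+\frac1d\sum_k\tau_{jk},\qquad |\theta_j|\le b+\frac{|\tau_j|}{\sqrt d}.
$$
Normalization changes each summand by at most $|\theta_j|^3$. The tail bound and Jensen's inequality give $\mathbb E|\theta_j|^3\le C\delta^3$. Hence
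$$
\mathbb E|I-\zeta b|\le C\big((NT)^{-1/2}+\delta^3\big).
$$

*Step 4: conclusion.* Suppose $(NT)^{-1/2}\le c_1b$, for a small absolute constant $c_1$. Since also $\delta^3\le cb$, Markov's inequality shows that, with prior probability at least $0.98$, all $\theta_j$ are admissible and $\zeta I\ge b/2$.

By Step 2, one sign satisfies $\mathbb Q_\zeta(\zeta\hat I\le0)\ge0.48$. Hence some parameter in this good set has error probability at least $0.46$ in the affine model. By (7), the affine model equals the SIMAM at that parameter.

If instead $(NT)^{-1/2}>c_1b$, take all $\theta_j=\zeta e_1/(20\sqrt{NT})$. These parameters are admissible and satisfy $\zeta I\ge cb$. The two arrays of means are at Euclidean distance at most $0.3$, so the two laws are within $0.15$ in total variation. One of the two error probabilities exceeds $1/3$. ∎

### 7.3 Proof of Theorem 3

Let $\gamma_k=1/(200k^2)$ and $S^*=\bigcap_{k\ge1}S(2^{-k},\gamma_k)$. Its measure is at least $1-4\sum_k\gamma_k\ge0.96$.

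Take $d=1$, write $\ell=2^{-k}$, and choose $\gamma=\gamma_k$. Since $\log(2N)\le T$, we have $\gamma\ge c/\log^2T$, and $\delta^3\le c\gamma^2\ell$ holds once $T$ exceeds a constant. Denote the sources by $V_t$ and $W_t$, and set
$$
X_{t,j}=\mathbf 1\{G(W_{t-1}+\theta_jV_{t-1})+Z'_{t,j}>0\},
$$
where the $Z'_{t,j}$ are independent standard normal variables. This is a stationary, 1-dependent SIMAM of the form (3), with $F=\Phi\circ G$. It satisfies (A1) and (A3) for admissible $\theta_j$.

*The lower bound.* Reveal the sources at time $-1$ and the followers' values before thresholding. The resulting experiment has $T+1\le4T$ rows and satisfies the conditions of Lemma 6. This gives the stated bound. If the source law may depend on $T$ and $N$, use $S(\ell,1/100)$ and $\gamma=1/100$ instead.

*Identifiability.* Take $n=\lfloor T/200\rfloor$. At least $0.92n$ cells have half or more of their length in $S^*$. For either value of $V$, each such cell is missed with probability at most $(1-\frac1{4n})^T\le e^{-50}$. By the bounded differences inequality, the rows with $V_t=1$ and those with $V_t=-1$ both form blocks, except with probability $e^{-cT}$.

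Condition on the sources. The followers' values are then independent, with success probabilities in $[1/20,19/20]$. There are at most $4n$ lists of the form (6). From each, choose at least $n/6$ disjoint pairs greedily.

Fix at most $s$ followers and a sign $\varsigma_j$ for each. A given pair satisfies $X_{t,j}-X_{t',j}=-\varsigma_j$ at all these followers with probability at least $400^{-s}$. These events are independent across the chosen pairs in a list. Apply Chernoff's bound and a union bound over at most $4n(2N+1)^s$ choices. Except with probability $e^{-cT}$, every list contains $cn$ such pairs for every choice of followers and signs.

Now let $v=(v_0,v_1,v_J)$ be an $s$-sparse unit vector, with weights on $W$, $V$ and the followers respectively. Each list contains $cn$ disjoint pairs on which the followers contribute $-\|v_J\|_1\le-|v_J|$ to $(X_t-X_{t'})^\top v$. Let $\mathcal E$ be the left side of (A2), for any follower and any non-decreasing $g$.

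Use (6) inside one block with $x=|v_J|/5$. If $|v_J|\ge20/n$, these $cn$ pairs are $c|v_J|$-inversions. Thus
$$
\mathcal E\ge c|v_J|^2-C/n^2 .
$$
The inversions constructed in Section 7.1 also survive on $cn$ pairs per list, because the followers' contribution there is non-positive. They give $\mathcal E\ge c$ when $v_0\le0$. When $v_0>0$, they give
$$
\mathcal E\ge c|\bar v-u|^2-C/n^2,
$$
where $\bar v$ is the normalization of $(v_0,v_1,0)$. Since $|v-\bar v|\le2|v_J|$, averaging the two displays proves the claim. ∎

### 7.4 Proof of Lemma 7

*The statistics.* Fix $k$ and write $r=r_k$. The projection $\mathrm{iso}_v$ fixes $\mathbf Xv$. Its minimizing property and its Lipschitz property in the supremum norm give
$$
\|a_{v,w}\|_T\le\sqrt\beta,\qquad\|a_{v,w}\|_\infty\le2M_x\sqrt s .
$$
For every $v$ we have $\|f(\mathbf Xv)-\mu\|_T\le L\sqrt\beta|v-u|$. By (1), $\langle a_{v,w},f(\mathbf Xv)\rangle_T\le0$. Therefore

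$$
D_{v,w}\le L\beta|v-u|. \tag{9}
$$

For a lower bound, put $\bar y=\mathrm{iso}_v(\mathbf Xw)$. By (1) and (A1),
$$
4r\langle a_{v,w},f(\mathbf Xw)\rangle_T
=\langle\mathbf Xw-\bar y,\ f(\mathbf Xw)-f(\bar y)\rangle_T
\ge L^{-1}\|f(\mathbf Xw)-f(\bar y)\|_T^2 .
$$
The vector $f(\bar y)$ is a non-decreasing function of $\mathbf Xv$. So (A2) gives $\|f(\bar y)-\mu\|_T\ge\sqrt\alpha|v-u|-\epsilon$, and

$$
D_{v,w}\ge\frac{\big(\sqrt\alpha|v-u|-\epsilon-L\sqrt\beta|w-u|\big)_+^2}{4rL}-L\beta|w-u|. \tag{10}
$$

*One step.* Suppose $|v_k-u|\le r$. Then $\mathcal C_k$ contains a point $w^*$ with $|w^*-u|\le\rho r$. By (9), $\max_wD_{w^*,w}\le c_0r$. By (10), every $v\in\mathcal C_k$ with $|v-u|>r/2$ has
$$
D_{v,w^*}\ge\frac{\alpha r}{64L}-c_0r=7c_0r .
$$
If all estimates are accurate to within $2c_0r$, it follows that $|v_{k+1}-u|\le r_{k+1}$.

*All steps.* Say that step $k$ *fails* if $|v_k-u|\le r_k$ and some estimate has error above $2c_0r_k$. If no step fails, then $|v_K-u|\le r_K$. If step $k$ fails, then
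$$
|v_K-u|\le r_k+\sum_{k'\ge k}2r_{k'}\le5r_k.
$$
It suffices to show that step $k$ fails with probability at most $4^{k-K}$, since then
$$
\mathbb E|v_K-u|\le r_K+5\sum_{k<K}4^{k-K}r_k\le6r_K .
$$

*Direct version.* A failure involves two points of $\mathcal N_k$ within distance $3r_k$ of $u$. These points form a deterministic set of size at most $(7/\rho)^s$. By (A3), the failure probability is at most
$$
2(7/\rho)^{2s}\exp(-2c_0^2Tr_k^2/\beta).
$$
This is at most $4^{k-K}$ when $r_K\ge C\sqrt{s/T}$.

*Coin version.* If $|v_k-u|\le r_k$, then (9) and (10) give $|D_{v,w}|\le3L\beta r_k$ on $\mathcal C_k$. Thus $q^\top\mu\in[-1,1]$, where $p'\ge1/8$. There are at most $(5/\rho)^{2s}$ pairs. By Hoeffding's inequality, the failure probability is at most
$$
2(5/\rho)^{2s}e^{-cm(K-k)}\le4^{k-K}
$$
for a large constant $m$. This proves the first bound in (5). For the second, every leaf satisfies
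$$
\sum_l\|q_{\omega,l}\|_\infty\le C\sum_{k<K}\frac{K-k}{r_kT}\le\frac{C_1}{r_KT}. \qquad ∎
$$

### 7.5 Proof of Lemma 8

*Step 1: complex perturbations.* For real $x$, we have $p(x)\ge1/4$, and every derivative of $p$ at $x$ is at most $1/4$ in absolute value. By Taylor expansion, $|p(x+z)|$ and $|p'(x+z)|$ are both at most $p(x)e^{|z|}$ for complex $z$.

Define $Q_\omega(z)=\sum_l|q_{\omega,l}^\top z|$ for $z\in\mathbb C^T$. Multiplying these bounds, and differentiating along a segment, gives

$$
|P_\omega(\mu+z)|\le P_\omega(\mu)e^{Q_\omega(z)}, \tag{11}
$$

$$
|P_\omega(\mu+z+z')-P_\omega(\mu+z)|\le P_\omega(\mu)\,e^{Q_\omega(z)}\,Q_\omega(z')e^{Q_\omega(z')}. \tag{12}
$$

Suppose a random vector $z$ satisfies $\mathbb Ee^{\lambda|q^\top z|}\le4\exp(\lambda^2\nu^2T\|q\|_\infty^2)$ for all real $q$ and $\lambda\ge0$. Jensen's inequality, with weights proportional to $\|q_{\omega,l}\|_\infty$, and (5) then yield

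$$
\mathbb Ee^{\lambda Q_\omega(z)}\le4e^{\lambda^2\nu^2\Omega^2}. \tag{13}
$$

The modulus of a complex number is at most the largest of the four numbers $\pm\operatorname{Re}\pm\operatorname{Im}$. Hence (13) applies in the following cases, where $U=\hat\mu-\mu$:

- $z=\xi\odot Z$ with $\nu=2$, by (A3) conditionally on $\xi$;
- $z=(1-\xi)\odot U$ with $\nu=3\|U\|_T$, conditionally on the data, by Hoeffding's lemma and $\mathbb E\xi_t=1$;
- $z=Z+\mathrm iZ'$ with $\nu=1$, under Gaussian noise.

*Step 2: an exactly unbiased quantity.* Let $\tilde\psi=\operatorname{Re}\mathbb E_\xi\Psi(\mu+\xi\odot Z)$. The multipliers satisfy $\mathbb E\xi_t=1$ and $\mathbb E\xi_t^k=0$ for $k\ge2$. For real $x$, this gives
$$
\mathbb E_\xi\,e^{\mathrm ix^\top(\mu+\xi\odot Z)}=e^{\mathrm ix^\top\mu}\prod_t(1+\mathrm ix_tZ_t).
$$
The function $\Psi$ is a finite linear combination of such exponentials. Hence $\tilde\psi-\Psi(\mu)$ is a linear combination of products $\prod_{t\in B}Z_t$ over non-empty sets $B$.

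Each product has mean zero, by conditioning just before its last time. Products from two different followers are uncorrelated. Indeed, the factor at the last time appearing in either product is $Z_{t,j}$, $Z_{t,j'}$ or $Z_{t,j}Z_{t,j'}$, and each has conditional mean zero by (A3). Thus the $\tilde\psi_j$ are uncorrelated, with means $\Psi_j(\mu_j)$.

Since $\sum_\omega P_\omega\equiv1$, we have $\Psi-\psi^*=\sum_\omega(\psi_\omega-\psi^*)P_\omega$. By (5), (11), (13) and Minkowski's inequality,
$$
|\Psi(\mu)-\psi^*|\le6r_K,\qquad\|\tilde\psi-\psi^*\|_{L^2}\le12r_Ke^{8\Omega^2}.
$$
It follows that

$$
\mathbb E\Big|\frac1N\sum_j\tilde\psi_j-I\Big|\le6r_K+12r_Ke^{8\Omega^2}N^{-1/2}. \tag{14}
$$

Under Gaussian noise, $\mathbb Ee^{\mathrm ix^\top(Z+\mathrm iZ')}=1$. The summands of the Gaussian variant are then independent with means $\Psi_j(\mu_j)$. The same argument gives (14) for that estimator, which proves the Gaussian claim.

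*Step 3: the pilot estimate.* There are at most $Ch^{-s}=CTh^2$ occupied cubes. Within a cube, $\mu_t$ varies by at most $L\sqrt s\,h$. For a cube whose set of rows is $B$, put $\Gamma_B=|B|^{-1/2}\sum_{t\in B}Z_t$. Then
$$
\|U\|_T^2\le2L^2sh^2+\frac2T\sum_B\Gamma_B^2 .
$$
Each $\Gamma_B$ is 1-sub-Gaussian, so $\mathbb Ee^{\Gamma_B^2/4}\le\sqrt2$. Jensen's inequality over the cubes gives $\mathbb E\exp(c\|U\|_T^2/h^2)\le2$.

Put $Q'_\omega=Q_\omega((1-\xi)\odot U)$. Apply (13) conditionally on the data, with $\lambda=c'/(\Omega h)$ and $c'$ small. We obtain
$$
\mathbb E\exp\big(c'Q'_\omega/(\Omega h)\big)\le8.
$$
When $\Omega h$ is below a small constant, this implies $\|Q'_\omega e^{Q'_\omega}\|_{L^2}\le C\Omega h$.

The argument of $\Psi$ in (2) equals $\mu+\xi\odot Z+(1-\xi)\odot U$. By (12) and the Cauchy–Schwarz inequality, the expected absolute difference between a summand of (2) and $\tilde\psi$ is at most
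$$
\sum_\omega|\psi_\omega-\psi^*|\,P_\omega(\mu)\,\big\|e^{Q_\omega(\xi\odot Z)}\big\|_{L^2}\,\big\|Q'_\omega e^{Q'_\omega}\big\|_{L^2}\le Cr_Ke^{8\Omega^2}\Omega h .
$$
Adding this to (14) completes the proof. ∎
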